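\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{again}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\dis}{dis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PG}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\B}[1]{\mathbf{#1}}

\title{A Short Proof Of Complete Identification\\ For Path-Specific Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path-specific policy chooses a treatment from a unit's history, and may choose
differently for different causal pathways. The main theorem of
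\emph{Personalizing Path-Specific Effects} \citep{ppse} says exactly when
responses to such policies are identified in the presence of hidden variables.
The established route to its converse half builds counterexamples for hedges,
builds others for recanting districts, and then carries each kind forward to the
outcome.

We prove the whole theorem from the definitions, with one perturbation formula
in place of these three constructions. The resulting counterexamples are
strictly positive, use an explicit deterministic policy, and exist on any
prescribed finite state spaces, including binary ones.
\end{abstract}

\section*{Introduction}

Before a treatment rule is optimized on observational data, one must know whether
those data determine its consequences. When some causes are unmeasured, the
answer depends on the causal graph. For constant interventions it is given by the
ID algorithm \citep{tian02,sp06,hv06}, and for effects along chosen pathways by
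the recanting district criterion \citep{s13}. \citet{tian08} gave an algorithm
for treatments that respond to earlier variables.

The preprint \emph{Personalizing Path-Specific Effects}, henceforth PPSE,
combines the last two settings. For instance, a drug may follow a personalized
rule in its chemical action and a reference rule in its action on adherence. The
main result of PPSE has two halves. Its Theorem~2 is an identifying formula. Its
Theorem~4 says that, for unrestricted policies, identification fails whenever
the formula does not apply. We give a short proof of both halves that invokes no
earlier identification or non-identification theorem.

\subsection*{Why Another Proof?}

Completeness is the harder half. The obstruction is a district within a set
$\B Y^*$ of ancestors of the outcome $\B Y$, but two models must be made to
disagree on $\B Y$ itself. The argument printed in PPSE starts from
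counterexamples for constant interventions and ends with a conclusion about
$\B Y^*$, without passing to the margin $\B Y$. The closest earlier work is
\citet{ss18}, which makes this passage. That route needs the hedge
counterexamples of \citet{sp06}, the recanting district counterexamples of
\citet{s13}, and an induction that extends them along directed paths. Related
completeness theorems, for more general data sources, are in \citet{cb20} and
\citet{clb21}. Keeping the observed distribution positive is a further
difficulty in constructions of this kind \citep{k22,k23}.

We instead take a model without confounding and perturb it on the offending
district. All relevant mechanisms and policies are close to conjunctions, so the
effect of the perturbation on $\B Y$ is a sum dominated by one nonzero term. If
the district is recanting, the perturbation leaves the observed distribution
unchanged. If it is not reachable, the same observed distribution comes from
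perturbing a larger set, and that perturbation has no effect on $\B Y$. We never
select forests or minimal subgraphs, extend a model vertex by vertex, or enlarge
the state space of an observed variable.

\section*{Preliminaries}

\subsection*{Graph Theory}

Let $\G$ be a graph on a finite set $\B V$, with directed and bidirected edges
and no directed cycles, and fix a topological order. We write $\pa$, $\an$ and
$\de$ for parents, ancestors and descendants, taking unions for sets. A vertex is
its own ancestor and descendant. The subgraph induced by $\B S$ is $\G_{\B S}$.
A nonempty set $\B S$ is \emph{connected} if the bidirected edges of $\G_{\B S}$
connect it. The maximal connected subsets of $\B S$ are the \emph{districts} of
$\G_{\B S}$. They form the set $\mathcal D(\G_{\B S})$, and the one containing
$V$ is $\dis_{\G_{\B S}}(V)$.

\subsection*{Causal Models With Hidden Variables}

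Each $V\in\B V$ has a prescribed finite state space $\X_V$ with at least two
elements. A \emph{model} is a structural equation model with independent errors
on a hidden variable DAG whose latent projection is $\G$. Thus $W\to V$ in $\G$
records a directed path from $W$ to $V$ with hidden interior, and
$W\leftrightarrow V$ records a path $W\gets\cdots\to V$ with hidden interior and
no collider. Hidden state spaces are unrestricted. We require the observed
distribution $p(\B V)$ to be strictly positive, so that the divisions in the
identifying formula are defined. A quantity is \emph{identified} if it has the
same value in any two models with the same $p(\B V)$.

Substituting out the hidden variables gives, for each $V\in\B V$ and each
\emph{input} $u\in\X_{\pa_\G(V)}$, a random variable $V(u)$: the value of $V$ when
its parents are set to $u$. It is a function of the error of $V$ and the errors
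of the hidden vertices that reach $V$ by directed paths with hidden interior. We
use two consequences of these definitions.
\begin{itemize}
\item[(M1)] If no bidirected edge joins the disjoint sets $\B S$ and $\B T$, then
the families $\{V(u):V\in\B S\}$ and $\{V(u):V\in\B T\}$, taken over all inputs,
are independent. Indeed, they share no error.
\item[(M2)] To specify a model, we may attach independent variables $H_e$ to the
bidirected edges $e$, and let $V(u)$ be any function of $u$, the $H_e$ with $e$
incident to $V$, and a private error. Indeed, generate $H_e$ at the source of a
path that gives rise to $e$, and let each hidden vertex pass on everything it
generates or receives.
\end{itemize}

\section*{Identification In Hidden Variable DAGs}

\subsection*{Counterfactual Factors}

A \emph{profile} for $\B S\subseteq\B V$ is a list $\B u=(u_V)_{V\in\B S}$ of
inputs. Different entries may give different values to a common parent. Put
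\[
q_{\B S}(\B x\mid\B u)\equiv\Pr\bigl(V(u_V)=x_V\text{ for all }V\in\B S\bigr).
\]
Here and below, a function ignores any surplus coordinates of its arguments. An
assignment $\B v\in\X_{\B V}$ gives the profile $\langle\B v\rangle$ with entries
$\langle\B v\rangle_V\equiv\B v_{\pa_\G(V)}$, and we put
$Q_{\B S}(\B v)\equiv q_{\B S}(\B v\mid\langle\B v\rangle)$. The $q_{\B S}$ are
counterfactual factors in the sense of \citet{clb21}, and the $Q_{\B S}$ are the
factors of \citet{tian02}.

A recursive system of equations has a given solution exactly when each equation
holds at that solution. So $Q_{\B S}(\B v)$ is the probability of $\B v_{\B S}$
when all other variables are set to their values in $\B v$. In particular
$Q_{\B V}=p$, and $Q_{\B S}\ge Q_{\B V}>0$ by inclusion of events. Moreover,
\begin{align}
q_{\B S\cup\B T}&=q_{\B S}\,q_{\B T}
&&\text{if $\B S,\B T$ are disjoint and no bidirected edge joins them,}
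\label{eq:prod}\\
\textstyle\sum_{v_V}Q_{\B S}&=Q_{\B S\setminus\{V\}}
&&\text{if $V\in\B S$ has no child in $\B S$.}
\label{eq:sum}
\end{align}
The first identity is (M1). The second holds because $v_V$ then occurs in no
input of a vertex of $\B S$.

\subsection*{Fixing}

We use the fixing operator of \citet{rers}. Let $\B S$ be the set of vertices not
yet fixed. A vertex $V\in\B S$ is \emph{fixable} in $\G_{\B S}$ if
$\de_{\G_{\B S}}(V)\cap\dis_{\G_{\B S}}(V)=\{V\}$. Fixing $V$ removes it from
$\B S$, and divides the current kernel $Q$ by its conditional for $V$ given
$\B N\equiv\B S\setminus\de_{\G_{\B S}}(V)$:
\[
\phi_V(Q)\equiv\frac{Q}{Q(v_V\mid\B v_{\B N})},\qquad
Q(v_V\mid\B v_{\B N})\equiv
\frac{\sum_{\B v_{\B S\setminus(\B N\cup\{V\})}}Q}{\sum_{\B v_{\B S\setminus\B N}}Q}.
\]
A set $\B D$ is \emph{reachable} if some sequence of fixings leads from $\B V$ to
$\B D$. The composite operator is written $\phi_{\B V\setminus\B D}$. The next
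fact is known \citep{tian02,rers}, and we reprove it. All numbered statements are
proved in the Appendix.

\begin{lem}\label{lem:fix}
If $\B D$ is reachable, then $\phi_{\B V\setminus\B D}(p)=Q_{\B D}$, whichever
sequence of fixings is used.
\end{lem}

\section*{Path-Specific Policies}

Fix treatments $\B A\subseteq\B V$ and outcomes $\B Y\subseteq\B V\setminus\B A$.
As in \citet{rr10} and \citet{msr19}, we split each treatment $A$ into finitely
many \emph{copies}, each with state space $\X_A$, and attach every edge out of
$A$ to one of them. Let $\B C$ be the set of all copies. A copy $C$ of $A$ has a
set $\B W_C$ of arguments, consisting of non-treatments that precede $A$ and
copies of treatments that precede $A$. A \emph{policy} $\B f$ is a family of
functions $f_C:\X_{\B W_C}\to\X_C$.

The \emph{policy graph} $\PG$ is the DAG on $(\B V\setminus\B A)\cup\B C$ in which
$\pa_\PG(C)=\B W_C$, and $\pa_\PG(V)$ is $\pa_\G(V)$ with each treatment $A$
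replaced by the copy attached to $A\to V$. A value of $\pa_\PG(V)$ is therefore an
input for $V$. Responses are defined recursively by
\[
C(\B f)\equiv f_C\bigl(\B W_C(\B f)\bigr),\qquad
V(\B f)\equiv V\bigl(\{\pa_\PG(V)\}(\B f)\bigr).
\]
A policy whose functions are all constant is an \emph{edge intervention}
$\mathfrak a$. If all copies of each treatment get the same constant, it is an
ordinary intervention $\B a$. Put
\[
\B Z\equiv\an_\PG(\B Y),\qquad \B Y^*\equiv\B Z\setminus\B C .
\]
A district $\B D$ of $\G_{\B Y^*}$ is \emph{recanting} if $\pa_\PG(\B D)$ contains
two copies of the same treatment.

PPSE treats the case of two copies per treatment. One serves the edges in a set
$\alpha$ and follows $f_A$. The other serves the remaining edges $\bar\alpha$ and
follows $f'_A$. Both have the arguments $\B W_A$, where an earlier treatment
enters through one of its assigned values, as in the examples there. Merging
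copies then maps $\PG$ onto the directed part of the graph $\G_{\B f_{\B A}}$ of
PPSE, and every directed path to $\B Y$ in that graph lifts to $\PG$, working back
from its end. So the two definitions of $\B Y^*$ agree. A district is recanting
exactly when some treatment sends it both an edge in $\alpha$ and an edge in
$\bar\alpha$.

\subsection*{Identification Of Path-Specific Policies}

For $\B z\in\X_{\B Z}$ and $X\in\B Z$, write $[\B z]_X\equiv\B z_{\pa_\PG(X)}$. The
event $\B Z(\B f)=\B z$ says that $f_C([\B z]_C)=z_C$ for all
$C\in\B Z\cap\B C$ and $V([\B z]_V)=z_V$ for all $V\in\B Y^*$. Hence, in every model,
\begin{equation}\label{eq:resp}
\Pr(\B Y(\B f)=\B y)=\sum_{\B z:\,\B z_{\B Y}=\B y}
\pi_{\B f}(\B z)\,q_{\B Y^*}(\B z\mid[\B z]),\qquad
\pi_{\B f}(\B z)\equiv\prod_{C\in\B Z\cap\B C}\I\bigl(z_C=f_C([\B z]_C)\bigr).
\end{equation}

\begin{thm}\label{thm:sound}
If every district of $\G_{\B Y^*}$ is reachable and none is recanting, then for
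every policy $\B f$,
\begin{equation}\label{eq:id}
\Pr(\B Y(\B f)=\B y)=\sum_{\B z:\,\B z_{\B Y}=\B y}\pi_{\B f}(\B z)
\prod_{\B D\in\mathcal D(\G_{\B Y^*})}\phi_{\B V\setminus\B D}(p)(\B z^{\B D}).
\end{equation}
Here $\B z^{\B D}\in\X_{\B V}$ is any assignment that agrees with $\B z$ on
$\B Y^*$ and gives each treatment in $\pa_\G(\B D)$ the value in $\B z$ of its
unique copy in $\pa_\PG(\B D)$.
\end{thm}

This is the formula of PPSE: each district kernel is evaluated at the treatments
chosen by the policies that feed the district. An independently randomized
policy is a mixture of deterministic ones, so \eqref{eq:id} also covers it, with
the indicators in $\pi_{\B f}$ replaced by the policy's probabilities.

As an example, take Fig.~1(c) of PPSE, with edges $W\to A\to M\to Y$, $A\to Y$ and
$M\leftrightarrow W\leftrightarrow Y$, and one copy of $A$ for each outgoing edge.
If the copies have no arguments, the districts are $\{M\}$ and $\{Y\}$, and the
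theorem applies. If either copy reads $W$, then $\B Y^*=\{W,M,Y\}$ is a single
recanting district.

\section*{On Completeness}

As in PPSE, completeness refers to the unrestricted class of policies with the
given arguments. We must find one policy, and two models that agree on $p(\B V)$
but not on the response to that policy.

All our models come from the next lemma. For each $V\in\B V$, fix a function
$s_V:\X_V\to\mathbb R$ that sums to zero and vanishes nowhere, for instance
$|\X_V|-1$ at one point and $-1$ elsewhere.

\begin{lem}\label{lem:pert}
For each $V\in\B V$, let $k_V(x\mid u)$ be a strictly positive conditional
distribution on $\X_V$ given the input $u$. Let $\B S$ be connected, and let $g$
be any real function of the profiles for $\B S$. For all sufficiently small
$\epsilon>0$ there is a model $\M(\B S,g)$ in which, for all $\B T\subseteq\B V$
and all $\B x,\B u$,
\begin{equation}\label{eq:pert}
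q_{\B T}(\B x\mid\B u)=\prod_{V\in\B T}k_V(x_V\mid u_V)+
\begin{cases}
\displaystyle\epsilon\,g(\B u)\prod_{V\in\B S}s_V(x_V)
\prod_{V\in\B T\setminus\B S}k_V(x_V\mid u_V)&\text{if }\B S\subseteq\B T,\\[2ex]
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{lem}

\begin{thm}\label{thm:complete}
If some district of $\G_{\B Y^*}$ is recanting or is not reachable, then there are
a deterministic policy $\B f$ and two models with the same strictly positive
$p(\B V)$ and different $p(\B Y(\B f))$. If some district is recanting, the models
can be chosen to agree under every ordinary intervention as well.
\end{thm}

Several ingredients have precedents. Lemma~\ref{lem:pert} uses parities of fair
bits on bidirected edges, as do \citet{sp06} and \citet{s13}. Zero-sum
perturbations on connected sets, and the use of a child to supply a factor
belonging to its parent, appear in the study by \citet{evans18} of the tangent
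cone of a hidden variable model at the uniform distribution. The recent preprint
\citet{cime} also uses zero-sum perturbations, and makes a queried event force
conditions on its ancestors when a noise parameter vanishes, by adding a bit to
the state spaces. What we add is the form \eqref{eq:pert}, in which both the base
kernels and the function $g$ are arbitrary, and the deduction of
Theorem~\ref{thm:complete} from it.

Together, the two theorems give the result of PPSE in its original terms.

\begin{cor}\label{cor:main}
The following are equivalent.
\begin{itemize}
\item[(i)] $p(\B Y(\B f))$ is identified for every policy $\B f$.
\item[(ii)] $p(\B Y^*(\mathfrak a))$ is identified for every edge intervention
$\mathfrak a$ on the copies.
\item[(iii)] $p(\B Y^*(\B a))$ is identified for some (equivalently, every) $\B a$,
and no district of $\G_{\B Y^*}$ is recanting.
\item[(iv)] Every district of $\G_{\B Y^*}$ is reachable, and none is recanting.
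\end{itemize}
When they hold, $p(\B Y(\B f))$ is given by \eqref{eq:id}.
\end{cor}

Theorem~2 of PPSE is (iii)$\Rightarrow$(i) together with \eqref{eq:id}. Its
Theorem~4 is (i)$\Rightarrow$(ii), where an edge intervention assigns values on
both $\alpha$ and $\bar\alpha$, as it does in the proofs there. Its Theorem~3, the
completeness of the algorithm of \citet{tian08}, is (i)$\Rightarrow$(ii) with one
copy per treatment. If that copy also has no arguments, then
(i)$\Leftrightarrow$(iv) is the soundness and completeness of the ID algorithm.

\section*{Conclusion}

Both obstructions to identifying a path-specific policy are detected by the same
perturbation of an unconfounded model, and one sum shows that this perturbation
reaches the outcome. The hedge and recanting district counterexamples, which
earlier arguments take as inputs, are replaced by special cases of this
construction. Like the theorem of PPSE, the result concerns the whole class of
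policies with given arguments. A particular member, such as one that ignores its
arguments, may be identified even when the criterion fails.

\section*{Appendix}

\subsection*{Example Construction For A Non-Identified Policy}

This example illustrates the proof of Theorem~\ref{thm:complete} and is not used
in it. Take variables with values in $\{0,1\}$ and the edges
\[
W\to A_1\to M\to A_2\to Y,\qquad L\to A_2,\qquad
A_2\leftrightarrow M\leftrightarrow L\leftrightarrow W\leftrightarrow Y.
\]
The outcomes are $M$ and $Y$, and the policy sets $A_1=W$ and $A_2=1$. Then
$\B Y^*=\{W,M,Y\}$. The district $\B D=\{W,Y\}$ is not reachable, since fixing
stops at $\B F=\{W,L,M,A_2,Y\}$. The vertex $M$ has two roles: it is needed to
connect $\B F$, and it is the only way for $W$ to affect the outcomes. So its
mechanism cannot be chosen separately for the two purposes.

Let $s(x)=2x-1$, let $k_{A_1},k_L,k_{A_2}$ be uniform, and let
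$k_M(1\mid a_1)=(1-\eta)a_1+\eta/2$ with $0<\eta<1$. Let $k_W$ and $k_Y$ be any
positive kernels. Put
\[
g=a_2,\qquad
g'=a_2\cdot\frac{k_M(m\mid a_1)}{s(m)}\cdot\frac{1}{2s(l)}\cdot\frac{1}{2s(a_2)},
\]
where $a_2$ is the input of $Y$, $(m,l)$ is the input of $A_2$, and $a_1$ is the
input of $M$. By \eqref{eq:pert}, both $\M(\B D,g)$ and $\M(\B F,g')$ have the
observed distribution
\[
\tfrac18\,k_M(m\mid a_1)\,\bigl\{k_W(w)\,k_Y(y\mid a_2)+\epsilon\,a_2\,s(w)\,s(y)\bigr\}.
\]
Only the first model perturbs $q_{\B Y^*}$. Under the policy, their probabilities
of $M=Y=1$ therefore differ by
$\epsilon\sum_w s(w)\,k_M(1\mid w)=\epsilon(1-\eta)$.

\subsection*{Proofs}

\begin{again}{Lemma \ref{lem:fix}}
If $\B D$ is reachable, then $\phi_{\B V\setminus\B D}(p)=Q_{\B D}$, whichever
sequence of fixings is used.
\end{again}
\begin{proof}
Since $p=Q_{\B V}$, it suffices to show that
$\phi_V(Q_{\B S})=Q_{\B S\setminus\{V\}}$ when $V$ is fixable in $\G_{\B S}$. Sum
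out the descendants of $V$ in $\G_{\B S}$ in reverse topological order. By
\eqref{eq:sum}, this gives
$Q_{\B S}(v_V\mid\B v_{\B N})=Q_{\B N\cup\{V\}}/Q_{\B N}$.

Let $\B E=\dis_{\G_{\B S}}(V)$. Whenever $\B E\subseteq\B T\subseteq\B S$,
\eqref{eq:prod} gives $Q_{\B T}/Q_{\B T\setminus\{V\}}=Q_{\B E}/Q_{\B E\setminus\{V\}}$,
because the factor $Q_{\B T\setminus\B E}$ cancels. We may take $\B T=\B S$ and, by
fixability, $\B T=\B N\cup\{V\}$. Hence
$Q_{\B S}(v_V\mid\B v_{\B N})=Q_{\B S}/Q_{\B S\setminus\{V\}}$.
\end{proof}

\begin{again}{Theorem \ref{thm:sound}}
If every district of $\G_{\B Y^*}$ is reachable and none is recanting, then
\eqref{eq:id} holds for every policy.
\end{again}
\begin{proof}
By \eqref{eq:prod}, the factor $q_{\B Y^*}$ in \eqref{eq:resp} is the product of
the $q_{\B D}$ over the districts. Since $\B D$ is not recanting, $\B z^{\B D}$ is
defined, and $[\B z]_V=\langle\B z^{\B D}\rangle_V$ for all $V\in\B D$. So
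$q_{\B D}(\B z\mid[\B z])=Q_{\B D}(\B z^{\B D})$, and Lemma~\ref{lem:fix} applies.
\end{proof}

\begin{again}{Lemma \ref{lem:pert}}
For positive kernels $k_V$, a connected set $\B S$, any function $g$ of its
profiles, and all sufficiently small $\epsilon>0$, some model satisfies
\eqref{eq:pert}.
\end{again}
\begin{proof}
Give each bidirected edge $e$ of $\G_{\B S}$ independent uniform signs
$H_e^{\B j}\in\{-1,1\}$, one for each profile $\B j$ for $\B S$. Let $c_V=g$ for
one vertex $V\in\B S$ and $c_V=1$ for the others. For $V\in\B S$ put
\[
\xi_V(u)\equiv\sum_{\B j:\,j_V=u}c_V(\B j)\prod_{e\ni V}H_e^{\B j},
\]
where an empty product is $1$. Put $\xi_V\equiv0$ for $V\notin\B S$. Given the
signs, use the private error of $V$ to let $V(u)$ equal $x$ with probability
\[
k_V(x\mid u)+\epsilon^{1/|\B S|}\,s_V(x)\,\xi_V(u).
\]
These numbers sum to one over $x$, and are all positive when $\epsilon$ is small.
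By (M2) they define a model with $p(\B V)>0$, and in it
\[
q_{\B T}(\B x\mid\B u)=\E\prod_{V\in\B T}
\Bigl(k_V(x_V\mid u_V)+\epsilon^{1/|\B S|}\,s_V(x_V)\,\xi_V(u_V)\Bigr).
\]
Expanding the product gives \eqref{eq:pert}, once we show that for nonempty
$\B R\subseteq\B S$ the mean of $\prod_{V\in\B R}\xi_V(u_V)$ is $g(\B u)$ if
$\B R=\B S$, and zero otherwise.

A term of this last product chooses a profile for each $V\in\B R$. Let $\B j$ be
one of the chosen profiles. If the vertices choosing $\B j$ are not all of $\B S$,
then by connectedness some edge $e$ has exactly one endpoint among them. The sign
$H_e^{\B j}$ then occurs exactly once, and the term has mean zero. Otherwise
$\B R=\B S$ and every vertex chooses $\B j$, which forces $\B j=\B u_{\B S}$. In
that one term each sign present occurs twice, so the term equals $g(\B u)$.
\end{proof}

\begin{again}{Theorem \ref{thm:complete}}
If a district $\B D$ of $\G_{\B Y^*}$ is recanting or is not reachable, then for
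some deterministic policy $\B f$, two models agree on $p(\B V)$ and differ on
$p(\B Y(\B f))$. If $\B D$ is recanting, they also agree under every ordinary
intervention.
\end{again}
\begin{proof}
Choose a target $\B z^*\in\X_{\B Z}$. If $\B D$ is recanting, choose it so that
$z^*_C\ne z^*_{C'}$ for two copies $C,C'\in\pa_\PG(\B D)$ of one treatment $A$.
Otherwise it is arbitrary. Every state space has at least two elements, so for
each $X\in\B Z$ there is a function $h_X:\X_{\pa_\PG(X)}\to\X_X$ with
\begin{equation}\label{eq:and}
h_X(u)=z^*_X\quad\Longleftrightarrow\quad u=[\B z^*]_X .
\end{equation}
Take $f_C=h_C$ for the copies in $\B Z$. The other copies do not affect $\B Y$. Let
$k_V$ be uniform for $V\notin\B Y^*$, and for $\eta\in[0,1]$ put
\begin{align*}
k_V(x\mid u)&\equiv(1-\eta)\,\I\bigl(x=h_V(u)\bigr)+\eta/|\X_V|\qquad(V\in\B Y^*),\\
g(\B u)&\equiv\I\bigl(u_V=[\B z^*]_V\text{ for all }V\in\B D\bigr).
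\end{align*}
For $\eta>0$, let $\M_0=\M(\B D,0)$ and $\M_1=\M(\B D,g)$. We will fix $\eta$
first, and then one $\epsilon>0$ small enough for each use of
Lemma~\ref{lem:pert}.

\smallskip\noindent\emph{The perturbation changes the response.}
By \eqref{eq:resp} and \eqref{eq:pert}, the probabilities of
$\B Y(\B f)=\B z^*_{\B Y}$ in $\M_1$ and $\M_0$ differ by $\epsilon\Delta(\eta)$,
where
\[
\Delta(\eta)\equiv\sum_{\B z:\,\B z_{\B Y}=\B z^*_{\B Y}}
\pi_{\B f}(\B z)\,g([\B z])\prod_{V\in\B D}s_V(z_V)
\prod_{V\in\B Y^*\setminus\B D}k_V(z_V\mid[\B z]_V)
\]
is a polynomial in $\eta$. Consider a nonzero term of $\Delta(0)$. Whenever $\B z$
agrees with $\B z^*$ at a vertex $X$, it also agrees at the parents of $X$ in
$\PG$. For $X\in\B D$ this is because $g([\B z])\ne0$. For any other $X\in\B Z$ it
follows from $z_X=h_X([\B z]_X)$ and \eqref{eq:and}. The two assignments agree on
$\B Y$, and $\B Z=\an_\PG(\B Y)$, so $\B z=\B z^*$. Therefore
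$\Delta(0)=\prod_{V\in\B D}s_V(z^*_V)\ne0$. Fix $\eta\in(0,1)$ with
$\Delta(\eta)\ne0$.

By \eqref{eq:resp}, it remains to find a model that has the observed distribution
of $\M_1$ and the factor $q_{\B Y^*}$ of $\M_0$.

\smallskip\noindent\emph{Case 1: $\B D$ is recanting.}
The equality $g(\langle\B v\rangle)=1$ would require both $v_A=z^*_C$ and
$v_A=z^*_{C'}$. So $g(\langle\B v\rangle)=0$ for every $\B v$. By \eqref{eq:pert},
$\M_0$ and $\M_1$ have the same $Q_{\B T}$ for every $\B T$. They thus agree on
$p=Q_{\B V}$ and under every ordinary intervention, and $\M_0$ is the required
model.

\smallskip\noindent\emph{Case 2: $\B D$ is not reachable.}
Fix vertices outside $\B D$ for as long as possible, and let $\B F\supsetneq\B D$ be
the set that remains (the reachable closure of $\B D$; see \citealp{s23}). No
$V\in\B F\setminus\B D$ is fixable in $\G_{\B F}$, so each has a child $V^+\in\B F$.
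The last vertex of any district of $\G_{\B F}$ is fixable, and hence lies in
$\B D$. Since $\B D$ is connected, there is only one such district, so $\B F$ is
connected. Since $\B D$ is a maximal connected subset of $\B Y^*$, it follows that
$\B F\not\subseteq\B Y^*$.

For a profile $\B u$ for $\B F$ and $V\in\B F\setminus\B D$, let $\hat x_V(\B u)$ be
the value that the input $u_{V^+}$ gives to $V$. Put
\[
g'(\B u)\equiv g(\B u)\prod_{V\in\B F\setminus\B D}
\frac{k_V(\hat x_V(\B u)\mid u_V)}{s_V(\hat x_V(\B u))},
\qquad \M_2\equiv\M(\B F,g').
\]
Because $\hat x_V(\langle\B v\rangle)=v_V$, we have
\[
g'(\langle\B v\rangle)\prod_{V\in\B F}s_V(v_V)
=g(\langle\B v\rangle)\prod_{V\in\B D}s_V(v_V)
\prod_{V\in\B F\setminus\B D}k_V(v_V\mid\langle\B v\rangle_V).
\]
So \eqref{eq:pert} with $\B T=\B V$ shows that $\M_2$ has the observed distribution
of $\M_1$. Since $\B F\not\subseteq\B Y^*$, \eqref{eq:pert} with $\B T=\B Y^*$ shows
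that $\M_2$ has the factor $q_{\B Y^*}$ of $\M_0$.
\end{proof}

\begin{again}{Corollary \ref{cor:main}}
Conditions (i)--(iv) are equivalent, and imply \eqref{eq:id}.
\end{again}
\begin{proof}
The two theorems give (i)$\Leftrightarrow$(iv) and the formula. Now take $\B Y^*$
as the outcome and make every $\B W_C$ empty. This does not change $\B Y^*$, which
contains all non-treatment parents of its members, and so does not change (iv).
It turns (i) into (ii), so (ii)$\Leftrightarrow$(iv).

Next, also merge the copies of each treatment, so that no district is recanting.
If all districts are reachable, Theorem~\ref{thm:sound} identifies
$p(\B Y^*(\B a))$ for every $\B a$. If not, the target in the proof of
Theorem~\ref{thm:complete} is arbitrary, and the policy there sets each treatment
to its target value, so $p(\B Y^*(\B a))$ is identified for no $\B a$. Hence
(iii)$\Leftrightarrow$(iv).
\end{proof}

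\end{document}
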